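\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\fe}{f_\varepsilon}
\newcommand{\pen}{\operatorname{pen}}

\begin{document}
\title[Elementary risk bounds for adaptive deconvolution]{An elementary proof of the risk bounds for adaptive density deconvolution with dependent inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z_k=X_k+\varepsilon_k$, where $(X_k)$ is stationary and the errors are i.i.d.\ with a known density. Comte, Dedecker and Taupin proved oracle inequalities for a penalized estimator of the density of $X_1$, with a penalty that ignores the dependence. We give a short, self-contained proof for the same estimator and the same penalties. It uses no coupling, no blocks and no Talagrand inequality. The contribution of the errors is dominated pathwise by a real martingale, and that of the inputs is compared with the penalty one frequency at a time. The proof also lowers the leading constant and, for ordinary smooth errors, weakens the conditions on the dependence coefficients.
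\end{abstract}
\maketitle

\section{Introduction}

Suppose that we observe
\[
Z_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,
\]
where $\X=(X_k)_{k\ge1}$ is strictly stationary with unknown marginal density $g$. The errors $\varepsilon_k$ are i.i.d.\ with known density $\fe$, and are independent of $\X$. The goal is to estimate $g$ in $\mathbb L_2(\R)$ without knowing how smooth it is.

For independent inputs, Comte, Rozenholc and Taupin \cite{CRT} select a frequency cut-off by minimizing a penalized contrast. Comte, Dedecker and Taupin \cite{CDT} showed that essentially the same penalty works for dependent inputs. Their main result has two parts. Theorem 5.1 of \cite{CDT} is an oracle inequality for every stationary sequence, with a remainder that is negligible when the errors are super smooth and the dependence coefficients are summable. Theorem 5.2 of \cite{CDT} reduces the remainder to $O(1/n)$ when the errors are ordinary smooth and the $\beta$- or $\tau$-coefficients decay at a suitable polynomial rate. We prove both parts.

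The proof in \cite{CDT} splits the stochastic error into a noise term and an input term. The noise term is handled by Talagrand's inequality, in the form of Klein and Rio \cite{KR}. For the input term, the sample is cut into blocks, which are replaced by independent ones using the coupling of Berbee \cite{Ber} or of Dedecker and Prieur \cite{DP}. Talagrand's inequality is then applied again, together with Viennet's variance inequality \cite{Vie} in the $\beta$-mixing case. We know of no different proof, and later work on direct observations, such as Lerasle \cite{Ler} and Asin and Johannes \cite{AJ}, also combines coupling with concentration. Ammous, Dedecker and Duval \cite{ADD}, building on Duval and Kappus \cite{DK}, need only scalar deviation inequalities at each frequency. However, they study a thresholded estimator and lose a logarithmic factor.

We keep the splitting of \cite{CDT} and the usual comparison of penalized contrasts, but bound both terms differently.

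The main observation concerns the input term. Its squared norm and the variance term in the penalty are integrals over the same band of frequencies, so we can compare the two integrands. The maximum over the models then disappears, and what is left is a moment of the empirical characteristic function at a fixed point. One moment bound covers $\beta$-mixing and $\tau$-dependence together. It is a weak form of Proposition 4 of Dedecker and Doukhan \cite{DD}, and we prove it in a few lines by the telescoping method of \cite{Rio,DD} (see also \cite{DM}).

The noise term is the norm of a sum of conditionally independent bounded vectors in a Hilbert space. A deterministic inequality bounds it by a constant plus a real martingale. This inequality comes from the minimax strategy for online linear games of Abernethy, Bartlett, Rakhlin and Tewari \cite{ABRT}, and we take from Rakhlin and Sridharan \cite{RS} the idea of deriving concentration from such bounds. It suffices here because the uniform bound on the summands has the same order as their root mean square norm.

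Sections \ref{dep} and \ref{est} fix the setting and Section \ref{res} states the results. They are proved in Section \ref{proofs} from four short lemmas, all of which are proved in Section \ref{tech}.

\section{Measures of dependence}\label{dep}

Let $\M_j=\sigma(X_1,\dots,X_j)$, and let $\Lambda_1$ be the set of $1$-Lipschitz real functions. Using regular conditional distributions, define
\begin{align*}
\beta(k)&=\sup_{j\ge1}\E\sup_{A\text{ Borel}}\big|\PP(X_{j+k}\in A\mid\M_j)-\PP(X_{j+k}\in A)\big|,\\
\tau(k)&=\sup_{j\ge1}\E\sup_{h\in\Lambda_1}\big|\E(h(X_{j+k})\mid\M_j)-\E h(X_{j+k})\big|,
\end{align*}
with $\tau(k)=\infty$ if $\E|X_1|=\infty$. The coefficients $\beta_{\X,1}(k)$ and $\tau_{\X,1}(k)$ of \cite{CDT} are the terms $j=1$ of these suprema. The coefficients $\beta_{\X,\infty}(k)$ and $\tau_{\X,\infty}(k)$ of \cite{CDT} take a further supremum, in which $X_{j+k}$ is replaced by any vector $(X_{j_1},\dots,X_{j_l})$ with $j+k\le j_1<\dots<j_l$, and $\R^l$ carries the norm $(|x_1|+\dots+|x_l|)/l$. Thus
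\begin{equation}\label{compare}
\beta_{\X,1}\le\beta\le\beta_{\X,\infty}\qquad\text{and}\qquad\tau_{\X,1}\le\tau\le\tau_{\X,\infty}.
\end{equation}
We need only one consequence of the definitions. If $h(y)=\cos(xy)$ or $h(y)=\sin(xy)$, then $h$ is bounded by $1$ and $|x|$-Lipschitz, so
\begin{equation}\label{cond}
\E\big|\E(h(X_{j+k})\mid\M_j)-\E h(X_1)\big|\le\min\big(2\beta(k),\,|x|\tau(k)\big).
\end{equation}
For $j=1$ the same bound holds with $\beta_{\X,1}$ and $\tau_{\X,1}$.

\section{Assumptions and estimators}\label{est}

The assumptions and the estimator are those of \cite{CDT}. We write $u^*(x)=\int e^{ixy}u(y)\,dy$ and $y_+=\max(y,0)$, and $\|\cdot\|$ is the norm of $\mathbb L_2(\R)$. Throughout, $n\ge2$.

\subsection{Assumptions on the densities}
Let $\gamma,\mu,\delta\ge0$, with $\mu>0$ if $\delta>0$, and put
\[
G(x)=(1+x^2)^{\gamma}\exp(2\mu|x|^\delta).
\]
We assume that, for some constants $0<\kappa_0\le\kappa_0'$ and $M_2<\infty$,
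\begin{gather}
\fe\in\mathbb L_2(\R)\quad\text{and}\quad\kappa_0G^{-1/2}\le|\fe^*|\le\kappa_0'G^{-1/2},\tag{$\mathbf A^\varepsilon$}\label{Ae}\\
g\in\mathbb L_2(\R)\quad\text{and}\quad\int x^2g^2(x)\,dx\le M_2.\tag{$\mathbf A^X$}\label{AX}
\end{gather}
The errors are \emph{super smooth} if $\delta>0$ and \emph{ordinary smooth} if $\delta=0$. In the second case \eqref{Ae} forces $\gamma>1/2$. A constant said to depend on $\fe$ may depend on the parameters in \eqref{Ae}. We set
\[
w(x)=\frac1{|\fe^*(x)|^{2}}\qquad\text{and}\qquad\Delta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}w(x)\,dx .
\]

\subsection{Projection spaces and contrast}
Let $S_m$ be the space of real functions in $\mathbb L_2(\R)$ whose Fourier transform vanishes outside $[-\pi m,\pi m]$. With $\varphi(x)=\sin(\pi x)/(\pi x)$, it has the orthonormal basis $\varphi_{m,j}(x)=\sqrt m\,\varphi(mx-j)$, $j\in\mathbb Z$. Fix an integer $k_n\ge n$, and let $S_m^{(n)}$ be spanned by the $\varphi_{m,j}$ with $|j|\le k_n$. Denote by $g_m$ and $g_m^{(n)}$ the orthogonal projections of $g$ on $S_m$ and $S_m^{(n)}$. The estimator $\hat g_m^{(n)}$ minimizes over $S_m^{(n)}$ the real-valued contrast
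\begin{equation}\label{contrast}
\gamma_n(t)=\|t\|^2-\frac1\pi\int\hat\psi(x)\,\overline{t^*(x)}\,dx,
\qquad\text{where}\quad
\hat\psi(x)=\frac1n\sum_{k=1}^n\frac{e^{ixZ_k}}{\fe^*(x)} .
\end{equation}

\subsection{The penalized estimator}
The adaptive estimator is
\[
\tilde g=\hat g_{\hat m}^{(n)},\qquad
\hat m=\arg\min_{1\le m\le m_n}\big[\gamma_n(\hat g_m^{(n)})+\pen(m)\big],
\]
where the integer $m_n\ge1$ satisfies
\begin{equation}\label{mn}
\pi m_n\le
\begin{cases}
n^{1/(2\gamma+1)}&\text{if }\delta=0,\\[2pt]
\Big[\dfrac{\ln n}{2\mu}+\dfrac{2\gamma+1-\delta}{2\delta\mu}\ln\Big(\dfrac{\ln n}{2\mu}\Big)\Big]^{1/\delta}&\text{if }\delta>0.
\end{cases}
\end{equation}
We fix $a>1$ and allow any deterministic penalty such that
\begin{equation}\label{pen}
\pen(m)\ge8a\sigma_m^2,\qquad\text{where}\quad\sigma_m^2=\frac{L_m\Delta(m)}n .
\end{equation}
Here $L_m=3$ if $\delta<1/3$. If $\delta\ge1/3$, then
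\[
L_m=(1+48\mu\pi^\delta\rho)\,m^{\min((3\delta-1)/2,\;\delta)},
\]
where, with $\lambda_1(\kappa)=(2\pi\mu\delta\kappa^2)^{-1}$,
\[
\rho=\frac{\|\fe\|\sqrt{2\lambda_1(\kappa_0)}}{\kappa_0\,\lambda_1(\kappa_0')}\quad\text{if }\delta\le1,
\qquad
\rho=\frac{2\lambda_1(\kappa_0)}{\lambda_1(\kappa_0')}\quad\text{if }\delta>1 .
\]
Equality in \eqref{pen} gives exactly the penalty of \cite[Theorem 5.1]{CDT}. When $\delta=0$, the penalty $25a\Delta(m)/n$ of \cite[Theorem 5.2]{CDT} also satisfies \eqref{pen}, as do those of \cite[Remark 5.2]{CDT}.

\section{Risk bounds for the adaptive estimator}\label{res}

From now on we assume \eqref{Ae}, \eqref{AX}, \eqref{mn} and \eqref{pen}. The risk of $\tilde g$ is compared with
\[
\mathcal I_n=\min_{1\le m\le m_n}\Big[\|g-g_m\|^2+\pen(m)+\frac{m^2(M_2+1)}n\Big].
\]

\subsection{A general bound}
Put
\[
R_m=\frac1\pi\sum_{k=2}^n\int_{-\pi m}^{\pi m}\big|\operatorname{Cov}(e^{ixX_1},e^{ixX_k})\big|\,dx .
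\]

\begin{thm}\label{general}
There is a constant $\overline C$, depending only on $\fe$ and $a$, such that
\[
\E\|\tilde g-g\|^2\le\frac{2a}{a-1}\,\mathcal I_n+\frac{\overline C\,(m_n+R_{m_n})}n .
\]
\end{thm}

This implies Theorem 5.1 of \cite{CDT}, whose leading constant $\max(\kappa_a^2,2\kappa_a)$, with $\kappa_a=(a+1)/(a-1)$, exceeds $2a/(a-1)$.

\subsection{Super smooth errors}
When $\delta>0$ the number of models is logarithmic in $n$, and we recover Corollary 5.1 of \cite{CDT}.

\begin{cor}\label{super}
Let $\delta>0$. The last term in Theorem \ref{general} is at most $C(\ln n)^{1/\delta}/n$ if $\sum_k\beta_{\X,1}(k)<\infty$, and at most $C(\ln n)^{2/\delta}/n$ if $\sum_k\tau_{\X,1}(k)<\infty$. The constant $C$ depends only on $\fe$, $a$ and the sum concerned.
\end{cor}

\subsection{Ordinary smooth errors}

\begin{thm}\label{ordinary}
Let $\delta=0$, and assume that one of the following holds:
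\begin{enumerate}
\item $\beta(k)\le Kk^{-1-\theta}$ for all $k\ge1$, where $\theta>1/(2\gamma)$;
\item $\tau(k)\le Kk^{-1-\theta}$ for all $k\ge1$, where $\theta>1/\gamma$.
\end{enumerate}
Then there is a constant $\overline C$, depending only on $\fe$, $a$, $K$ and $\theta$, such that
\[
\E\|\tilde g-g\|^2\le\frac{2a}{a-1}\,\mathcal I_n+\frac{\overline C}n .
\]
\end{thm}

Theorem 5.2 of \cite{CDT} requires this decay of $\beta_{\X,\infty}$ with $\theta>(2\gamma+3)/(2\gamma+1)$, or of $\tau_{\X,\infty}$ with $\theta>(2\gamma+5)/(2\gamma+1)$. It follows from Theorem \ref{ordinary} and \eqref{compare}, because $\gamma>1/2$ gives
\[
\frac1{2\gamma}<1<\frac{2\gamma+3}{2\gamma+1}
\qquad\text{and}\qquad
\frac1\gamma<\frac4{2\gamma+1}<\frac{2\gamma+5}{2\gamma+1}.
\]
For Laplace errors ($\gamma=2$), the thresholds $7/5$ and $9/5$ become $1/4$ and $1/2$.

\begin{rem}\label{constant}
In the statement of \cite[Theorem 5.2]{CDT}, the constant $\overline C$ is said to depend on $\fe$, $a$ and the sum of the coefficients. The proof given there also uses the constants in the decay assumption, when it bounds the coupling error. This cannot be avoided: a bound on the sum alone does not control $\overline C$. We give an example in Section \ref{example}, which is not used elsewhere.
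\end{rem}

\section{Proofs}\label{proofs}

We regard the square integrable complex functions on $[-\pi m,\pi m]$ as a real Hilbert space, with inner product and norm
\[
\langle u,v\rangle_m=\frac1{2\pi}\operatorname{Re}\int_{-\pi m}^{\pi m}u\,\overline v,\qquad\|u\|_m^2=\langle u,u\rangle_m .
\]
As in \cite{CDT}, we separate the noise from the inputs. Write $\hat\psi-g^*=U+V$, where
\[
U=\frac1n\sum_{k=1}^n\xi_k,\qquad
\xi_k(x)=\frac{e^{ixZ_k}}{\fe^*(x)}-e^{ixX_k},\qquad
V(x)=\frac1n\sum_{k=1}^n\big(e^{ixX_k}-g^*(x)\big).
\]
Given $\X$, the $\xi_k$ are independent and centered. The two quantities to be controlled are
\[
W_\varepsilon=\sum_{m=1}^{m_n}\Big(\|U\|_m-\frac74\sigma_m\Big)_+^2
\quad\text{and}\quad
W_X=\frac1{2\pi}\int_{-\pi m_n}^{\pi m_n}\Big(|V(x)|^2-\frac{w(x)}{32n}\Big)_+dx .
\]

\subsection{Proof of Theorem \ref{general}}
We show below that
\begin{equation}\label{oracle}
\|\tilde g-g\|^2\le\frac{2a}{a-1}\,\mathcal I_n+\frac{32a^2}{a-1}\,(W_\varepsilon+W_X)
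\end{equation}
and that, for a constant $C$ depending only on $\fe$,
\begin{equation}\label{noise}
\E W_\varepsilon\le C/n .
\end{equation}
The theorem follows. Indeed, by stationarity,
\[
n\E|V(x)|^2\le1+2\sum_{k=2}^n|\operatorname{Cov}(e^{ixX_1},e^{ixX_k})|,
\]
so that $\E W_X\le\E\|V\|_{m_n}^2\le(m_n+R_{m_n})/n$.

\medskip\noindent\textbf{Proof of \eqref{oracle}.}
For every $m\le m_n$, integration of the pointwise bound $|V|^2\le w/(32n)+(|V|^2-w/(32n))_+$ gives
\[
\|V\|_m^2\le\frac{\Delta(m)}{32n}+W_X\le\frac{\sigma_m^2}{32}+W_X .
\]
Also $\|U\|_m\le\frac74\sigma_m+\sqrt{W_\varepsilon}$. Since $(x+y+z)^2\le\frac87x^2+16y^2+16z^2$ by the Cauchy--Schwarz inequality,
\begin{equation}\label{allm}
\|U+V\|_m^2\le4\sigma_m^2+16(W_\varepsilon+W_X)\qquad\text{for all }m\le m_n .
\end{equation}

Now fix $m\le m_n$ and put
\[
m'=\max(m,\hat m),\quad D=\|\tilde g-g\|,\quad b=\|g_m^{(n)}-g\|,\quad N=\|U+V\|_{m'} .
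\]
Both $\tilde g$ and $g_m^{(n)}$ lie in $S_{m'}$. For $t$ in this space, \eqref{contrast} and Plancherel's formula give
\[
\gamma_n(t)=\|t-g\|^2-\|g\|^2-2\langle U+V,t^*\rangle_{m'} .
\]
Hence the inequality $\gamma_n(\tilde g)+\pen(\hat m)\le\gamma_n(g_m^{(n)})+\pen(m)$ yields
\begin{align*}
D^2&\le b^2+2N(D+b)+\pen(m)-\pen(\hat m)\\
&\le b^2+\frac{D^2+b^2}a+2aN^2+\pen(m)-\pen(\hat m).
\end{align*}
By \eqref{allm} and \eqref{pen}, $2aN^2\le\pen(m)+\pen(\hat m)+32a(W_\varepsilon+W_X)$. Therefore
\[
(a-1)D^2\le(a+1)b^2+2a\pen(m)+32a^2(W_\varepsilon+W_X).
\]
Finally $b^2\le\|g-g_m\|^2+m^2(M_2+1)/n$ by Pythagoras' theorem and Lemma \ref{trunc}. As $a+1\le2a$, minimizing over $m$ gives \eqref{oracle}.

\medskip\noindent\textbf{Proof of \eqref{noise}.}
We work conditionally on $\X$. None of the bounds will depend on $\X$. Since $w(x)\to\infty$ as $|x|\to\infty$, there is an $m_0$ depending only on $\fe$ such that $\Delta(m)\ge16m$ for $m\ge m_0$. From $\E|\xi_k(x)|^2\le w(x)$ we get
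\begin{equation}\label{second}
\E\|U\|_m^2\le\Delta(m)/n ,
\end{equation}
so the terms $m<m_0$ contribute at most $m_0\Delta(m_0)/n$ to $\E W_\varepsilon$.

Let $m\ge m_0$. Then $\|\xi_k\|_m\le\sqrt{\Delta(m)}+\sqrt m\le\frac54\sqrt{\Delta(m)}$. If $\|u\|_m\le1$, the variable $\langle u,\xi_k\rangle_m$ is obtained by centering $\operatorname{Re}F(Z_k)$, where
\[
F(z)=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{ixz}\,\frac{\overline{u(x)}}{\fe^*(x)}\,dx .
\]
We have $\|F\|_\infty^2\le\Delta(m)$ by the Cauchy--Schwarz inequality, and $\|F\|^2\le\kappa_0^{-2}G(\pi m)$ by Plancherel's formula. Moreover
\[
\E\langle u,\xi_k\rangle_m^2\le\int|F(X_k+y)|^2\fe(y)\,dy\le\min\big(\|F\|_\infty^2,\ \|F\|_\infty\|F\|\,\|\fe\|\big).
\]
Thus the vectors $\zeta_k=\xi_k/\sqrt{L_m\Delta(m)}$ satisfy the hypotheses of Lemma \ref{conc} with $B=5/4$ and $v=v_m$, where
\begin{equation}\label{vm}
v_m=\frac{\min(1,r_m)}{L_m},\qquad r_m=\frac{\|\fe\|}{\kappa_0}\sqrt{\frac{G(\pi m)}{\Delta(m)}} .
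\end{equation}
Note that $n^{-1/2}\sum_k\zeta_k=U/\sigma_m$. Apply the lemma with $t=1/2$ and $s=\min\big(1/(4v_m),\,4\sqrt n/5\big)$. Then $s\ge1/4$ and $s^2v_m-st\le-s/4$, so
\[
\E\Big(\|U\|_m-\frac74\sigma_m\Big)_+^2\le16\,\sigma_m^2e^{-s/4}
\le\frac{16}n\,L_m\Delta(m)\big(e^{-1/(16v_m)}+e^{-\sqrt n/5}\big).
\]
Summing over $m$ with Lemma \ref{series} proves \eqref{noise}.\hfill$\Box$

\subsection{Proof of Theorem \ref{ordinary}}
By \eqref{oracle} and \eqref{noise}, it is enough to bound $n\E W_X$. Let $\ell=1$ in case (1) and $\ell=2$ in case (2), and choose $q$ such that
\[
\frac{\ell}{2\gamma}<q-1<\theta .
\]
Apply Lemma \ref{moment} to the real and imaginary parts of $e^{ixX_k}-g^*(x)$. By \eqref{cond} we may take $\eta_k=2\beta(k)$ in case (1) and $\eta_k=|x|\tau(k)$ in case (2). Since $\sum_kk^{-(1+\theta)/q}<\infty$, we obtain
\[
\E\big(n|V(x)|^2\big)^q\le\Big[64q^2\Big(1+\sum_{k\ge1}\eta_k^{1/q}\Big)\Big]^q\le C(1+|x|)^{\ell-1}.
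\]
Now $(y-c)_+\le y^q/c^{q-1}$ for $y\ge0$ and $c>0$. Hence, by \eqref{Ae},
\[
n\E W_X\le\frac{32^{q-1}}{2\pi}\int_\R\frac{\E\big(n|V(x)|^2\big)^q}{w(x)^{q-1}}\,dx
\le C'\int_\R(1+|x|)^{\ell-1-2\gamma(q-1)}\,dx ,
\]
where $C$ and $C'$ depend only on $\fe$, $K$ and $\theta$. The last integral is finite because $2\gamma(q-1)>\ell$.\hfill$\Box$

\subsection{Proof of Corollary \ref{super}}
By \eqref{cond} with $j=1$,
\[
|\operatorname{Cov}(e^{ixX_1},e^{ixX_{1+k}})|\le2\min\big(2\beta_{\X,1}(k),\,|x|\tau_{\X,1}(k)\big).
\]
So $R_m\le8m\sum_k\beta_{\X,1}(k)$ and $R_m\le2\pi m^2\sum_k\tau_{\X,1}(k)$. It remains to note that $m_n\le C(\ln n)^{1/\delta}$ by \eqref{mn}.\hfill$\Box$

\subsection{Proof of Remark \ref{constant}}\label{example}
Take $\delta=0$, $\pen(m)=25a\Delta(m)/n$ and $m_n\to\infty$. Let $g$ be proportional to $\varphi(\cdot/4)^4$. Then $g$ satisfies \eqref{AX}, has a finite mean and lies in $S_1$, so $\mathcal I_n=O(1/n)$. For each $n$ we build an input sequence whose coefficients vanish from lag $2n$ on and have sums bounded uniformly in $n$, and yet $n\E\|\tilde g-g\|^2\to\infty$.

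Let $(Y_j)_{j\in\mathbb Z}$ be i.i.d.\ with density $g$, and mark each integer independently with probability $n^{-2}$. Put $X_k=Y_j$ if $j$ is the largest marked integer in $(k-2n,k]$, and $X_k=Y_k$ if there is none. This sequence is stationary with marginal density $g$. Resampling all variables and marks of index at most $j$ gives a copy of $(X_k)_{k>j}$ independent of $\M_j$. The copy agrees with the original for $k\ge j+2n$. It agrees for all $k>j$ unless an old or a new mark falls in $(j-2n,j]$, an event of probability at most $4/n$ that depends only on the marks. Hence $\sum_{k\ge1}\beta_{\X,\infty}(k)\le8$ and $\sum_{k\ge1}\tau_{\X,\infty}(k)\le16\,\E|X_1|$.

Let $\Omega_n$ be the event that $(-n,0]$ contains a mark and $[1,n]$ contains none. Then $n\PP(\Omega_n)\to1$. Given $\Omega_n$, the variables $X_1,\dots,X_n$ are equal and have density $g$, and the coordinates of $\hat g_m^{(n)}$ are $\varphi_{m,j}(X_1)+\langle U,\varphi_{m,j}^*\rangle_m$. Parseval's formula gives $\sum_j\varphi_{m,j}^2\equiv m$, so by \eqref{second}, $\|\hat g_m^{(n)}\|^2\to m$ in conditional probability for each fixed $m$. Since $\gamma_n(\hat g_m^{(n)})=-\|\hat g_m^{(n)}\|^2$, we have $\|\tilde g\|^2\ge\|\hat g_m^{(n)}\|^2-\pen(m)$ for all $m\le m_n$. Thus $\|\tilde g\|\to\infty$ in conditional probability, and $n\E\|\tilde g-g\|^2\to\infty$.\hfill$\Box$

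\section{Technical lemmas}\label{tech}

The first two lemmas are deterministic. Estimates of the same kind are used in \cite{CRT,CDT}.

\begin{lem}\label{trunc}
We have $\|g_m-g_m^{(n)}\|^2\le m^2(M_2+1)/k_n$.
\end{lem}

\begin{proof}
Let $c_j=\int g\varphi_{m,j}$ and $d_j=\int xg(x)\varphi_{m,j}(x)\,dx$. Bessel's inequality gives $\sum_jd_j^2\le M_2$. Since $|(mx-j)\varphi_{m,j}(x)|\le\sqrt m/\pi$ and $g$ is a density, $|jc_j|\le m|d_j|+\sqrt m/\pi$. Therefore
\[
\sum_{|j|>k_n}c_j^2\le\frac{2m^2M_2}{(k_n+1)^2}+\frac{4m}{\pi^2k_n}\le\frac{m^2(M_2+1)}{k_n}.\qedhere
\]
\end{proof}

\begin{lem}\label{series}
With $v_m$ as in \eqref{vm}, the sum $\sum_{m\le m_n}L_m\Delta(m)\big(e^{-1/(16v_m)}+e^{-\sqrt n/5}\big)$ is bounded by a constant depending only on $\fe$.
\end{lem}

\begin{proof}
Since $\Delta(m)\le\kappa_0^{-2}mG(\pi m)$, we have
\begin{equation}\label{growth}
L_m\Delta(m)\le Cm^{C}e^{2\mu(\pi m)^\delta}
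\end{equation}
for some $C$. By \eqref{mn}, $\sum_{m\le m_n}L_m\Delta(m)$ is then at most a fixed power of $n$, which settles the terms containing $e^{-\sqrt n/5}$.

For the other terms we use $\Delta(m)\ge(\pi\kappa_0'^2)^{-1}\int_0^{\pi m}G$. By l'H\^opital's rule, as $T\to\infty$ the ratio $T^{1-\delta}G(T)/\int_0^TG$ tends to $2\mu\delta$ if $\delta>0$, and to $2\gamma+1$ if $\delta=0$. In particular $r_m=O(m^{-(1-\delta)/2})$.

If $\delta<1/3$, then $1/v_m\ge cm^{(1-\delta)/2}$ for some $c>0$. As $(1-\delta)/2>\delta$, the series converges by \eqref{growth}.

If $1/3\le\delta\le1$, the limit above and the inequality $\lambda_1(\kappa_0)\ge\lambda_1(\kappa_0')$ give
\[
\limsup_{m\to\infty}\,(\pi m)^{1-\delta}r_m^2\le\frac{\|\fe\|^2}{\kappa_0^2\,\lambda_1(\kappa_0')}\le\frac{\rho^2}2 ,
\]
so $1/v_m\ge L_m/r_m\ge48\mu(\pi m)^\delta$ for large $m$. If $\delta>1$, then $\rho\ge2$ and $1/v_m\ge L_m\ge48\mu(\pi m)^\delta$. In both cases $e^{-1/(16v_m)}\le e^{-3\mu(\pi m)^\delta}$ for large $m$, and the series again converges by \eqref{growth}.
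\end{proof}

The next lemma takes the place of Talagrand's inequality. For the origin of \eqref{path}, see \cite{ABRT,RS}.

\begin{lem}\label{conc}
Let $\zeta_1,\dots,\zeta_n$ be independent centered random vectors in a separable real Hilbert space with norm $|\cdot|$. Suppose that $|\zeta_k|\le B$, where $B>0$, and that $\E\langle u,\zeta_k\rangle^2\le v$ whenever $|u|\le1$. Then, for $t\ge0$ and $0<s\le\sqrt n/B$,
\[
\E\Big(\frac{|\zeta_1+\dots+\zeta_n|}{\sqrt n}-B-t\Big)_+^2\le s^{-2}\exp(s^2v-st).
\]
\end{lem}

\begin{proof}
Let $T_k=\zeta_1+\dots+\zeta_k$, with $T_0=0$, and let $A_k=\big(|T_k|^2+(n-k)B^2\big)^{1/2}$. For $1\le k\le n$, the vector $u_k=T_{k-1}/A_{k-1}$ has norm at most $1$ and depends only on $\zeta_1,\dots,\zeta_{k-1}$. Expanding $|T_k|^2$ gives $A_k^2\le A_{k-1}^2+2\langle T_{k-1},\zeta_k\rangle$, so
\[
A_k\le\frac{A_k^2+A_{k-1}^2}{2A_{k-1}}\le A_{k-1}+\langle u_k,\zeta_k\rangle .
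\]
Summing over $k$, we obtain
\begin{equation}\label{path}
|T_n|\le B\sqrt n+\sum_{k=1}^n\langle u_k,\zeta_k\rangle .
\end{equation}
Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E\big(e^{s\langle u_k,\zeta_k\rangle/\sqrt n}\mid\zeta_1,\dots,\zeta_{k-1}\big)\le1+s^2v/n .
\]
Successive conditioning in \eqref{path} now gives $\E\exp\big(s(|T_n|/\sqrt n-B)\big)\le e^{s^2v}$. We conclude with the inequality $y_+^2\le s^{-2}e^{sy}$.
\end{proof}

The last lemma is a weak form of \cite[Proposition 4]{DD}.

\begin{lem}\label{moment}
Let $(Y_k)_{k\ge1}$ be real random variables adapted to $(\M_k)_{k\ge1}$. Suppose that $|Y_k|\le2$ and $\E|\E(Y_{j+k}\mid\M_j)|\le\eta_k$ for all $j,k\ge1$. Then, for $q>1$,
\[
\big(\E|Y_1+\dots+Y_n|^{2q}\big)^{1/q}\le32q^2n\Big(1+\sum_{k\ge1}\eta_k^{1/q}\Big).
\]
\end{lem}

\begin{proof}
Put $p=2q$, $T_0=0$, $T_k=Y_1+\dots+Y_k$ and $A=\max_{k\le n}\|T_k\|_{L^p}$. Let $\phi(y)=|y|^{p-2}y$ and $D_j=\phi(T_j)-\phi(T_{j-1})$. By convexity, $|T_k|^p-|T_{k-1}|^p\le p\,\phi(T_k)Y_k$. Since $\phi(T_k)=D_1+\dots+D_k$ and $D_j$ is $\M_j$-measurable, for every $l\le n$ we get
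\begin{equation}\label{tele}
\E|T_l|^p\le p\sum_{1\le j\le k\le l}\E\big[D_j\,\E(Y_k\mid\M_j)\big].
\end{equation}
The mean value theorem gives $|D_j|\le2(p-1)\big(|T_j|^{p-2}+|T_{j-1}|^{p-2}\big)$, and we have $|\E(Y_k\mid\M_j)|\le2$. Hence, with $\eta_0=1$,
\[
\|D_j\|_{L^{p/(p-2)}}\le4(p-1)A^{p-2}
\qquad\text{and}\qquad
\|\E(Y_k\mid\M_j)\|_{L^q}\le2\eta_{k-j}^{1/q}.
\]
H\"older's inequality in \eqref{tele} yields $A^p\le8p^2A^{p-2}\,n\sum_{k\ge0}\eta_k^{1/q}$. As $A$ is finite, this proves the lemma.
\end{proof}

\end{document}
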